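\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\ci}{\perp}
\newcommand{\ra}{\rightarrow}
\newcommand{\la}{\leftarrow}

\begin{document}

\title[Markov properties for UDAGs]{A Short Proof of the Equivalence of the Markov Properties for UDAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short and self-contained proof of Pe\~na's theorem that the local, pairwise and global Markov properties for UDAGs are equivalent under the intersection property, whether separation is defined by moralization or by active routes. The proof enlarges two separated sets as far as possible and then inspects a single edge. We also prove the equivalence with factorization for strictly positive distributions. Finally, we show that the intersection property, under which this last equivalence was originally stated, does not suffice for it.
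\end{abstract}

\maketitle

\section{INTRODUCTION}

UDAGs are graphs with directed and undirected edges and no directed cycle. They include directed acyclic graphs (DAGs), undirected graphs (UGs) and Lauritzen-Wermuth-Frydenberg chain graphs. \citet{Pena2017} introduced them and proved that the usual ways of reading independences from a graph agree for them. Namely, separation by moralization coincides with separation by active routes (his Theorem 1), and the local, pairwise and global Markov properties coincide under the intersection property (his Theorems 2 and 3). We reprove these results with no additional hypothesis.

The original proof has two substantial parts. The first turns a path of a moral graph into an active route. It expands the moral edges, moves the ends of the route so as to discard some collider sections, and repairs the other collider sections one at a time with detours of arbitrary length. This method goes back to \citet[Proposition 3]{LDLL1990} for DAGs, and it is the one indicated by \citet[Lemma 5.1]{Studeny1998} for chain graphs. The second part is the theorem of \citet{PearlPaz1987} for UGs, which is cited. Its standard proof is a backward induction on the size of the separator \citep[Theorem 3.7]{Lauritzen1996}. See \citet{Solus2026} for a recent exposition of the cases of UGs and DAGs.

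Our proof never converts a moral path into a route. We show instead that two maximal sets joined by no active route fill up, together with the conditioning set, an ancestral set. This takes one edge to check. The resulting partition proves moral separation, and it is also exactly what is needed to assemble a global independence from pairwise ones. So one lemma serves both parts.

That lemma and its use are our contribution, and we have not found the argument in the literature. Its ingredients have precedents. \citet{Henson2014} describe separation in DAGs by a partition of an ancestral set, but they start from the moral criterion. Joining two active routes at a node is the idea behind weak transitivity \citep{Pearl1988}, and our one-edge detour is the shortest case of the patch used by \citet{Studeny1998}. The reduction of an independence on a fixed set of variables to pairwise ones is known as well \citep[see][]{GeigerPearl1993}.

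Section \ref{sec:preliminaries} fixes the terminology. Section \ref{sec:global} proves the lemma and the equivalence of the separation criteria, and Section \ref{sec:local} deduces the equivalence of the Markov properties. Section \ref{sec:factorization} deals with the factorization result of \citet[Theorem 4]{Pena2017}. That result is false as stated, so we prove it for strictly positive distributions and give a counterexample to the original statement. Section \ref{sec:discussion} contains some final remarks.

\section{PRELIMINARIES}\label{sec:preliminaries}

Throughout, $G$ is an UDAG whose nodes form a finite set $V$ of random variables, and $p$ is a probability distribution over $V$. We write $A$ for $\{A\}$. Two nodes may be joined by both a directed and an undirected edge, and there are no loops. By $B \multimap C$ we mean an edge that is either $B \ra C$ or $B - C$. A set $W$ is \emph{ancestral} if there is no edge $B \multimap C$ with $B \notin W$ and $C \in W$. The smallest ancestral set containing $X$ is $an(X)$, and the subgraph induced by $W$ is $G_W$.

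A \emph{route} is a walk along the edges of $G$, regardless of their direction. It may repeat nodes and edges, and it is a \emph{path} if it repeats no node. The directed edges of a route divide it into undirected pieces, possibly single nodes, called \emph{sections}. A section is a \emph{collider section} if the route has an arrow pointing into it on each side, as in
\begin{equation}\label{eq:collider}
A \ra C_1 - \cdots - C_k \la B, \qquad k \geq 1.
\end{equation}
In particular, the first and last sections are not collider sections. A route is \emph{$Z$-active} if its collider sections all meet $Z$ and its other sections all avoid $Z$.

The \emph{moral graph} $G^m$ is the UG that joins distinct nodes $A$ and $B$ when $G$ has an edge between them or a route of the form \eqref{eq:collider}.\footnote{As in the original proof, nodes may repeat in \eqref{eq:collider}. Otherwise the two separation criteria would disagree on $A$ and $B$ given $\{C,D\}$ in the UDAG with edges $A \ra C$, $A - C$, $A - D$ and $B \ra D$.} In an UG $H$, the set of nodes adjacent to $A$ is $ne_H(A)$. A set of pairwise adjacent nodes is \emph{complete}, and $cl(H)$ is the collection of maximal complete sets, or \emph{cliques}.

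We write $X \ci_p Y \mid Z$ for conditional independence in $p$. This relation is symmetric in $X$ and $Y$, and it holds when either is empty. For disjoint sets, $X \ci_p Y \cup Y' \mid Z$ always implies $X \ci_p Y \mid Z$ (\emph{decomposition}) and $X \ci_p Y \mid Z \cup Y'$ (\emph{weak union}). The \emph{intersection property} is the assumption that, for all disjoint sets,
\[
X \ci_p Y \mid Z \cup Y' \ \text{ and } \ X \ci_p Y' \mid Z \cup Y
\quad \Longrightarrow \quad X \ci_p Y \cup Y' \mid Z.
\]

\section{GLOBAL MARKOV PROPERTY}\label{sec:global}

Call a triple $(X,Y,Z)$ of disjoint sets a \emph{cut} if $W = X \cup Y \cup Z$ is ancestral and $(G_W)^m$ has no edge between $X$ and $Y$.

\begin{lemma}\label{lem:cut}
Fix $Z \subseteq V$. Among the pairs of disjoint subsets of $V \setminus Z$ that are joined by no $Z$-active route, let $(X,Y)$ be maximal under inclusion. Then $(X,Y,Z)$ is a cut.
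\end{lemma}

\begin{proof}
Let $W = X \cup Y \cup Z$, and suppose that there is an edge $B \multimap C$ with $B \notin W$ and $C \in W$. Since $B$ can be added to neither $Y$ nor $X$, there are $Z$-active routes $\rho$ from $X$ to $B$ and $\sigma$ from $B$ to $Y$. We obtain a contradiction by exhibiting a $Z$-active route from $X$ to $Y$.
\begin{itemize}
\item If $C \in Y$, append the edge to $\rho$. It has no arrowhead at $B$, so it creates no collider section. The case $C \in X$ is symmetric.

\item If $C \in Z$, follow $\rho$ by $\sigma$. This route is $Z$-active unless the section where they meet is a collider section. In that case, insert $B - C - B$ or $B \ra C \la B$ between $\rho$ and $\sigma$, according to the type of the edge. The former puts $C$ in that collider section. The latter splits it into two non-collider sections, which avoid $Z$, with the collider section $C$ between them.
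\end{itemize}
Hence $W$ is ancestral.

No edge of $G$ joins $X$ and $Y$, since it would be a $Z$-active route. So a route \eqref{eq:collider} from $X$ to $Y$ within $W$ would have to meet $Z$, and then it would be $Z$-active too. Hence $(G_W)^m$ has no edge between $X$ and $Y$.
\end{proof}

\begin{theorem}\label{the:separation}
The following are equivalent for disjoint $X,Y,Z \subseteq V$.
\begin{itemize}
\item[(a)] No $Z$-active route of $G$ joins $X$ and $Y$.
\item[(b)] There is a cut $(X',Y',Z)$ with $X \subseteq X'$ and $Y \subseteq Y'$.
\item[(c)] Every path from $X$ to $Y$ in $(G_{an(X \cup Y \cup Z)})^m$ meets $Z$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $W = an(X \cup Y \cup Z)$.

(a) $\Rightarrow$ (b). Enlarge $(X,Y)$ to a maximal pair and apply Lemma \ref{lem:cut}.

(b) $\Rightarrow$ (c). The ancestral set $W' = X' \cup Y' \cup Z$ contains $W$. So $(G_W)^m$ is a subgraph of $(G_{W'})^m$, where every path from $X'$ to $Y'$ meets $Z$.

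(c) $\Rightarrow$ (a). Suppose that a $Z$-active route joins $X$ and $Y$. As $W$ is ancestral, an excursion of the route out of $W$ would begin with $\ra$ and end with $\la$. It would thus contain a collider section outside $W$, and hence outside $Z$. So the route stays in $W$. Delete its collider sections. What remains is a sequence of nodes from $X$ to $Y$ that avoids $Z$, with consecutive nodes equal or adjacent in $(G_W)^m$. This contradicts (c).
\end{proof}

When these conditions hold, we write $X \ci Y \mid Z$. The \emph{global Markov property} of $p$ with respect to $G$ requires that $X \ci Y \mid Z$ always imply $X \ci_p Y \mid Z$.

\section{LOCAL AND PAIRWISE MARKOV PROPERTIES}\label{sec:local}

Let $W$ range over the ancestral sets, and put $H = (G_W)^m$. The \emph{local Markov property} requires that
\[
A \ci_p W \setminus (A \cup ne_H(A)) \mid ne_H(A)
\]
for all $A \in W$. The \emph{pairwise Markov property} requires that
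\[
A \ci_p B \mid W \setminus (A \cup B)
\]
for all distinct $A,B \in W$ that are not adjacent in $H$.

\begin{theorem}\label{the:markov}
If $p$ has the intersection property, then its global, local and pairwise Markov properties with respect to $G$ are equivalent.
\end{theorem}

\begin{proof}
The global property implies the local one, because the three sets in each local statement form a cut. The local property implies the pairwise one by weak union.

Assume the pairwise property, and let $X \ci Y \mid Z$. Take a cut $(X',Y',Z)$ as in Theorem \ref{the:separation}, and let $W = X' \cup Y' \cup Z$. For disjoint $S,T \subseteq W$, abbreviate $S \ci_p T \mid W \setminus (S \cup T)$ to $S \sim T$. The intersection property gives, for disjoint $S,T,T' \subseteq W$,
\[
S \sim T \ \text{ and } \ S \sim T' \quad \Longrightarrow \quad S \sim T \cup T'.
\]
The pairwise property gives $A \sim B$ for all $A \in X'$ and $B \in Y'$. Taking the union over $B$ yields $A \sim Y'$. By symmetry, taking the union over $A$ then yields $X' \sim Y'$, that is, $X' \ci_p Y' \mid Z$. Decomposition gives $X \ci_p Y \mid Z$.
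\end{proof}

This completes the proof of Theorems 1--3 of \citet{Pena2017}.

\section{FACTORIZATION PROPERTY}\label{sec:factorization}

In this section, $p$ has a density with respect to a product of $\sigma$-finite measures, and $p(W)$ is the marginal density of $W$. Identities between densities hold almost everywhere. We use the elementary fact that $X \ci_p Y \mid Z$ if and only if $p(X \cup Y \cup Z)$ is the product of a function of $X \cup Z$ and a function of $Y \cup Z$ \citep[Section 3.1]{Lauritzen1996}. The \emph{factorization property} requires that, for every ancestral set $W$, there be non-negative functions $\varphi_K$ with
\[
p(W) = \prod_{K \in cl((G_W)^m)} \varphi_K(K).
\]

\citet{Pena2017} obtains this property by citing the theorem of \citet{HammersleyClifford1971}, which assumes strict positivity. To be self-contained, we give a direct proof. It uses the classical device of freezing variables at a reference configuration. It is the argument of \citet{Grimmett1973} and \citet[Theorem 3.9]{Lauritzen1996}, with a recursion in place of M\"obius inversion.

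\begin{theorem}\label{the:factorization}
The factorization property implies the global, local and pairwise Markov properties. If $p$ is strictly positive, then the four properties are equivalent.
\end{theorem}

\begin{proof}
Assume the factorization property, and let $(X,Y,Z)$ be a cut with union $W$. Each clique of $(G_W)^m$ lies in $X \cup Z$ or in $Y \cup Z$, so $X \ci_p Y \mid Z$. The global property follows by Theorem \ref{the:separation} and decomposition. The local and pairwise properties follow as in Theorem \ref{the:markov}, without using intersection.

Conversely, let $p$ be strictly positive and satisfy the pairwise property. Fix an ancestral set $W$, a positive finite version $f$ of $p(W)$, and a configuration $y$ of $W$. For $S \subseteq W$, put $f_S(x) = f(x_S, y_{W \setminus S})$. If distinct $A,B \in S$ are not adjacent in $(G_W)^m$, then $f = gh$, where $g$ does not depend on $A$ and $h$ does not depend on $B$. Substituting $gh$ for $f$ shows that
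\begin{equation}\label{eq:recursion}
f_S = \frac{f_{S \setminus A} \, f_{S \setminus B}}{f_{S \setminus (A \cup B)}}.
\end{equation}
By induction on $|S|$, each $f_S$ is therefore a product of integer powers of functions $f_T$ with $T$ complete. Take $S = W$ and assign each factor to a clique containing its set $T$.

In the discrete case any $y$ will do. In general, the finitely many identities $f = gh$ hold outside a common null set. By Fubini's theorem we can choose $y$ such that, for almost every $x$, all the points $(x_S, y_{W \setminus S})$ avoid this set. Then \eqref{eq:recursion} holds almost everywhere.
\end{proof}

\subsection{A COUNTEREXAMPLE}

Theorem 4 of \citet{Pena2017} asserts that the pairwise and factorization properties are equivalent under the intersection property alone. The example of \citet{Moussouris1974} refutes this, because it turns out to have the intersection property.

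Let $G$ be the cycle $A - B - C - D - A$. Then $G^m = G$, and $V$ is the only non-empty ancestral set. Let $(A,B,C,D)$ be uniformly distributed on
\[
0000,\ 1000,\ 1100,\ 1110,\ 1111,\ 0111,\ 0011,\ 0001.
\]
The map $(a,b,c,d) \mapsto (1-d,a,b,c)$ preserves $p$ and rotates the cycle. So it is enough to examine one non-adjacent pair and one adjacent pair.

\emph{The pairwise property holds.} If $B = D$ then $C = B$, and if $B \neq D$ then $A = B$. Thus one of $A$ and $C$ is constant given $B$ and $D$, and so $A \ci_p C \mid \{B,D\}$.

\emph{The intersection property holds.} The event $(A,B) = (0,1)$ occurs only at $0111$. It has probability $1/8$ rather than $1/4$, so $A$ and $B$ are dependent. Given that $C$, $D$ or both are zero, this event is impossible, although $A = 0$ and $B = 1$ each remain possible. Hence adjacent nodes are dependent given every set of other nodes. If the premises of the intersection property held with $X$, $Y$ and $Y'$ non-empty, then by decomposition a node of $X$ would be non-adjacent to two other nodes. The cycle has no such node. If one of the three sets is empty, the conclusion is immediate.

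\emph{The factorization property fails.} Each adjacent pair takes all four of its values with positive probability. So every factor in a factorization would be positive everywhere, whereas $p(0101) = 0$.

\section{DISCUSSION}\label{sec:discussion}

We have derived the equivalence of the separation criteria and of the Markov properties for UDAGs from one fact, namely that maximal separated pairs are cuts. The argument does not use the absence of directed cycles, so it applies to every finite graph with directed and undirected edges. Moreover, Theorem \ref{the:markov} uses only the rules listed in Section \ref{sec:preliminaries}, so it holds for any abstract independence relation that obeys them. The factorization property needs more than these rules, as the counterexample shows. It would be interesting to know whether the same maximality argument shortens the corresponding proofs for graphs that also have bidirected edges, such as those of \citet{LauritzenSadeghi2018}.

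\end{document}
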